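\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Eb}{\overline{\mathbb{E}}}

\begin{document}
\title{Near-Optimal Age of Job Completion with Stable Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the job-assignment system of Mitrolaris, Banerjee and Ulukus. A server queues Bernoulli arrivals from $N$ users, pays to sample a Markov machine, and assigns jobs with geometric service times. The goal is to minimize the age of job completion plus the sampling cost while keeping the queues stable. The known age expressions cover two policies, assume permanently backlogged queues, and carry no optimality guarantee. We remove the backlog assumption and compare against all stable policies. We find the exact stability region. Throughout this region, a suitably tuned \emph{paced policy}, which holds jobs and releases them periodically, has at most twice the optimal cost. We then fix the machine, the sampling price, the slack (the non-service time per job) and a lower bound on the service rates. In this regime, we determine the optimal cost, which grows at least linearly in $N$, up to an additive error $O(N^{-1/3})$, and paced policies are optimal to the same accuracy. The exponent $1/3$ cannot be improved in general. If the internal chain of the machine is non-negatively correlated, the error is $O(1/N)$ outside a discrete set of slack values.
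\end{abstract}

\section{Introduction}
An edge device that is shared by many users often has work of its own. A server that offloads jobs to it must pay to learn whether it is available, and must then decide whose job to send. Each user wants its jobs to be completed at regular intervals, and no job may be discarded. These requirements interact. Sampling less often saves cost, but it wastes machine time and can overload the queues.

Mitrolaris, Banerjee and Ulukus \cite{source} formulated this problem through the \emph{age of job completion}, the time since a job of a given user was last completed. Their main theorem gives the average age under a stationary randomized policy when the queues never empty. They also analyzed max-age scheduling under the same assumption, used these expressions to tune policies for the system with arrivals, and stated sufficient conditions for stability. This leaves open which arrival rates can be supported, what the optimal cost is, and which policies come close to it.

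In this work, we address these questions. For two or more backlogged users, we first give a service order that lowers the age of every user below that of the randomized policy, at the same throughputs and sampling cost (Theorem~\ref{th:back}). Our main results concern the system with arrivals. Whenever the queues can be stabilized, a paced policy is within a factor of two of the best stable policy (Theorem~\ref{th:two}). For a fixed machine, sampling price, slack and minimum service rate, the optimal cost equals an explicit expression up to an additive $O(N^{-1/3})$, and a paced policy attains this accuracy (Theorem~\ref{th:asym}). This order is sharp (Theorem~\ref{th:sharp}). Finally, we find the stability region (Theorem~\ref{th:stab}). The internal chain of the machine may be asymmetric, a case deferred in \cite{source}.

Stability fixes the throughput of every user. What remains under the control of the server is the spacing of the completions and the use of the non-service time. A paced policy spaces the completions evenly by holding jobs back, and it spends the non-service time where this saves the most samples. All proofs are in the appendices.

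\section{Related Works}
Tracking and job assignment for Markov machines were studied in \cite{track,monitor}. In \cite{source}, the authors added unlimited job queues and introduced the metric used here; see also the survey \cite{survey}. In \cite{preempt}, the authors considered a related metric with unit buffers and preemption. That model has neither machine sampling nor a stability constraint. To our knowledge, no optimality guarantee was known for the problem of \cite{source}.

In \cite{regular}, the authors combined queue lengths with the time since last service. They obtained a throughput-optimal policy whose service regularity is within a factor of a lower bound. The factor depends on the system statistics, and approaches two in a symmetric case. Their counter is reset by a service opportunity even if the queue is empty, and their model has no sampling cost. In \cite{kadota}, the authors derived lower bounds and constant-factor guarantees for the age of information in broadcast networks. The relation between age and the second moment of the inter-completion time, and the resulting bound $\frac12+\frac1{2p}$ at throughput $p$, are standard in this literature. So is the comparison with round robin that we use for Theorem~\ref{th:sharp}. In \cite{cyclic}, the authors computed the age of cyclic schedules with heterogeneous service times and designed evenly spread patterns. Theorem~\ref{th:back} is a calculation of this kind, in which random phases give a closed form. In \cite{jiang}, the author showed that round robin is close to optimal for many terminals with hybrid ARQ. The models of \cite{kadota,cyclic,jiang} do not require every arrival to be served.

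The components of our policy also have precedents. Placing per-flow regulators before a scheduler is the idea of rate-controlled service \cite{zhang}. Periodic streams with independent phases were analyzed in \cite{roberts}, and switching between two speeds at a threshold was used in \cite{berry}. Our contribution is the analysis of their combination for the present problem, together with lower bounds that hold for every stable policy.

\section{System Model and Problem Formulation}
Time is slotted, $t=1,2,\ldots$. At the end of each slot, user $i\in\{1,\ldots,N\}$ generates a job with probability $p_i\in(0,1)$, independently of everything else. Let $Q_i(t)$ count its jobs in the system at the start of slot $t$, including one in service, and let $Q(t)=\sum_iQ_i(t)$.

While the machine holds no job from the server, it is either free or internally busy. In each slot it moves from busy to free with probability $q\in(0,1)$, and from free to busy with probability $q'\in(0,1)$. The model of \cite{source} is the case $q'=q$. At the start of a slot, the server may sample the machine at price $L\ge0$, and $\mu(t)$ is the indicator of this action. A job can be assigned only in a slot whose sample shows a free machine, and this is its first slot of service. Service is non-preemptive. For user $i$, it lasts a geometric number of slots with parameter $q_i\in(0,1]$. The server observes completions. In the slot after a completion, the machine is busy with probability $s\in(0,1)$.

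The age $v_i(t)$ is $t$ minus the last slot before $t$ in which a job of user $i$ was completed. The system starts empty, and slot $0$ counts as a completion for all users and for the machine. A policy $\phi$ is any causal, possibly randomized, rule for sampling and assignment. Its cost is $J^\phi=\Delta^\phi+S^\phi$, where
\begin{align}
\Delta^\phi=\frac1N\sum_{i=1}^N\Delta_i^\phi,\qquad
\Delta_i^\phi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[v_i(t)],\qquad
S^\phi=\limsup_{T\to\infty}\frac LT\sum_{t=1}^T\E[\mu(t)].
\end{align}

\begin{definition}\label{def:stable}
A policy is stable if $\lim_{x\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Prob(Q(t)>x)=0$. The optimal cost $J^*$ is the infimum of $J^\phi$ over all stable policies.
\end{definition}

We define the total arrival rate and the \emph{slack} as
\begin{align}
\lambda=\sum_ip_i,\qquad \bar w=\frac1\lambda\Big(1-\sum_i\frac{p_i}{q_i}\Big).
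\end{align}
Under a stable policy, $\bar w$ is the average number of non-service slots per job. The next definition describes how these slots are used.

\begin{definition}
An access rule starts in the slot after a completion. In each slot it decides whether to sample, and it may stop when a sample shows a free machine. It may use independent randomization, its own past, and the length $G$ of the service just completed. Let $W$ be the number of slots before the one in which it stops, and let $K$ be its number of samples. We require $W$ to have finite moments of all orders.
\end{definition}

For an access rule $A$, we write $w(A)=\E[W]$ and $k(A)=\E[K]$. Here $G$ has the law of the service time of a typical job, $\nu(g)=\sum_i\frac{p_i}{\lambda}q_i(1-q_i)^{g-1}$.

\begin{definition}\label{def:paced}
A paced policy is specified by two access rules $A^-,A^+$ with $w(A^-)<\bar w$, an integer $B\ge0$, a number $\epsilon>0$, and rational rates $r_i\in(p_i,(1+\epsilon)p_i]$. It operates as follows.
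\begin{enumerate}
\item Independent uniform phases $U_i\in(0,1)$ are drawn once. User $i$ receives tokens at the real times $(l+U_i)/r_i$, $l\ge0$. A token with time $\tau$ releases the oldest unreleased job of its user at the start of slot $\lceil\tau\rceil$. If there is no such job, the token is void.
\item Released jobs are served in the order of their tokens. The lag of a job is its first service slot minus its token time.
\item After completing a job, the server runs $A^-$ if the lag of that job exceeded $B$, and $A^+$ otherwise. The next released job is assigned in the slot where the rule stops.
\item If no released job is waiting at that moment, an idle period begins. The server waits for the next release, and then samples in every slot until it can assign that job. We call such a job restarted. The system begins in an idle period.
\end{enumerate}
\end{definition}

In \cite{source}, a system whose state is a Markov chain is called stable if the chain reaches its recurrent states almost surely and these are all positive recurrent. The next lemma shows that our results also apply under that definition.

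\begin{lemma}\label{lem:notion}
Every stable policy satisfies $\E[Q(T)]=o(T)$. Stability in the sense of \cite{source} implies stability in the sense of Definition~\ref{def:stable}. The converse holds, on the reachable states, for the policies of \cite{source} and for paced policies with their memory included in the state.
\end{lemma}

\section{Results}
\subsection{Random-Phase Scheduling with Backlogged Queues}
We begin in the setting of \cite[Theorem~1]{source}. The users in a set $\mathcal S$ always have jobs. When no job is in service, the server samples with probability $\mu\in(0,1]$ per slot and assigns a job at the first free sample. Let $h_\mu=(1+\frac{q'}q)(\frac1\mu-1)$. As shown in Appendix~\ref{app:back}, the access time $W$ has mean and variance
\begin{align}\label{eq:wmu}
w_\mu=\frac sq+h_\mu,\qquad
\sigma_\mu^2=\frac{2h_\mu}{\mu}+\frac2q\Big(s+\frac{q'(1-\mu)}{\mu}\Big)\Big(h_\mu+\frac1q\Big)-w_\mu-w_\mu^2 .
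\end{align}
Let $\bm\pi$ be a positive probability vector on $\mathcal S$. The stationary randomized policy draws each user independently from $\bm\pi$. The \emph{random-phase order} instead gives user $j$ the points $(l+U_j)/\pi_j$, $l\ge0$, with independent uniform phases $U_j$, and serves the users in the order of these points.

\begin{theorem}\label{th:back}
Suppose that the users in $\mathcal S$ are permanently backlogged. Let $m_j=w_\mu+1/q_j$, $V_j=\sigma_\mu^2+(1-q_j)/q_j^2$ and $\lambda_j=\pi_j/\sum_l\pi_lm_l$. Under the random-phase order,
\begin{align}\label{eq:back}
\Delta_i=\frac12+\frac1{2\lambda_i}+\frac12\sum_j\lambda_jV_j+\frac{\lambda_i}2\sum_{j\ne i}m_j^2\,\omega\Big(\frac{\pi_j}{\pi_i}\Big),
\end{align}
where $\omega(x)=(x-\lfloor x\rfloor)(1-x+\lfloor x\rfloor)$. Under the stationary randomized policy $(\mu,\bm\pi)$, the age of user $i$ is larger by at least $(1-\lambda_im_i)^2/(2\lambda_i)$, which is positive if $|\mathcal S|\ge2$. Both policies have throughputs $\lambda_j$ and sampling cost $L\mu(w_\mu+1)\sum_j\lambda_j$.
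\end{theorem}

The last statement gives the exact value of the cost bounded in \cite[Theorem~2]{source}. For uniform $\bm\pi$, the random-phase order is round robin, i.e., the backlogged max-age policy of \cite{source}.

\subsection{Paced Policy}
We now return to the system with arrivals. We assume $\bar w>s/q$, which by Theorem~\ref{th:stab} holds exactly when a stable policy exists.

We first find how many samples a given slack requires. The \emph{periodic rule} $(d_0,d)$ waits $d_0\ge0$ slots, then samples every $d\ge1$ slots, and stops at the first free sample. Let $\theta=1-q-q'$ and $\bar s=q'/(q+q')$. The first sample is busy with probability $s_{d_0}=\bar s+(s-\bar s)\theta^{d_0}$. A sample taken $d$ slots after a busy one is free with probability $f_d=(1-\bar s)(1-\theta^d)$. Hence, this rule has
\begin{align}\label{eq:points}
(w,k)=\Big(d_0+\frac{s_{d_0}d}{f_d},\;1+\frac{s_{d_0}}{f_d}\Big).
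\end{align}
We call $(0,1)$ the \emph{greedy rule}. It has the smallest possible mean access time, $s/q$.

Let $\kappa$ be the largest convex non-increasing function on $[s/q,\infty)$ that lies on or below all the points \eqref{eq:points}. A \emph{corner} is a value $w>s/q$ at which $\kappa$ is not differentiable. A value $w$ is \emph{bracketed} if two points \eqref{eq:points} with first coordinates $w^-<w<w^+$ lie on the same linear piece of the graph of $\kappa$.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(a)] The function $\kappa$ is piecewise linear, with finitely many corners in each bounded interval. For each $w\ge s/q$, a mixture $A$ of at most two periodic rules has $w(A)\le w$ and $k(A)=\kappa(w)$. Finitely many periodic rules suffice for all $w$ in a bounded interval.
\item[(b)] Every access rule satisfies $k(A)\ge\kappa(w(A))$.
\item[(c)] If $q+q'<1$, there are infinitely many corners. If $q+q'\le1$, every $w>s/q$ that is not a corner is bracketed.
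\end{enumerate}
\end{lemma}

Our bounds are stated in terms of
\begin{align}
H&=\frac1{2N}\sum_i\frac1{p_i},\qquad J_0=\frac12+H+L\lambda\kappa(\bar w),\\
\Psi(A)&=\frac\lambda2\E\Big[G^2+W^2+2\Big(1-\frac1N\Big)GW\Big]+L\lambda k(A),\qquad
\Psi^*=\inf_{A:\,w(A)=\bar w}\Psi(A).
\end{align}
The quantity $J_0$ is explicit. The problem defining $\Psi^*$ concerns a single access, and involves neither queues nor ages. Let $J_{\rm p}$ be the infimum of the cost over stable paced policies. In Theorem~\ref{th:two}, we give a guarantee on the whole stability region.

\begin{theorem}\label{th:two}
For every system with $\bar w>s/q$,
\begin{align}
\max\Big\{J_0,\ \frac12+\Psi^*\Big\}\le J^*\le J_{\rm p}\le\frac12+H+\Psi^*.
\end{align}
In particular, $J_{\rm p}\le2J^*-\frac12$, so some stable paced policy has cost at most $2J^*$.
\end{theorem}

The policy in Theorem~\ref{th:two} uses a single access rule. With two rules, the server can keep the lags close to $B$, so that the completions of each user are almost periodic. In Theorem~\ref{th:asym}, we show that the additive gap then vanishes as $N$ grows.

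\begin{theorem}\label{th:asym}
Fix $q,q',s,L$, a slack $\bar w>s/q$ and $q_{\min}>0$. There is a constant $c$, depending only on these quantities, such that for every $N$, all service rates $q_i\ge q_{\min}$ and all arrival rates with slack $\bar w$,
\begin{align}
J_0\le J^*\le J_{\rm p}\le J_0+cN^{-1/3}.
\end{align}
If $\bar w$ is bracketed, then $J_{\rm p}\le J_0+c/N$.
\end{theorem}

Since $H\ge N/(2\lambda)$, the relative errors are $O(N^{-4/3})$ and $O(N^{-2})$, respectively. In Theorem~\ref{th:sharp}, we show that both orders are attained.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] For every system with $\bar w>s/q$, we have $J^*\ge J_0+\frac1{2N}\sum_ip_i(1-q_i)/q_i^2$.
\item[(b)] Fix $q,q',s$, a price $L>0$, a service rate $q_1<1$ and a corner $\bar w$. There is $c>0$ such that every system of $N$ identical users with service rate $q_1$ and slack $\bar w$ has $J^*\ge J_0+cN^{-1/3}$.
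\end{enumerate}
\end{theorem}

Thus, for identical users with $q_1<1$, $L>0$ and $q+q'\le1$, the difference $J^*-J_0$ is $\Theta(N^{-1/3})$ at the corners and $\Theta(1/N)$ at every other slack $\bar w>s/q$.

\begin{remark}
The constant in Theorem~\ref{th:asym} depends on $\bar w$, and we do not claim that the factor two in Theorem~\ref{th:two} is best possible. Our policies have finite average backlog, but it can be large, since $\epsilon$ is taken small and $B$ may be large. The objective of \cite{source} does not charge for backlog. Corollary~\ref{cor:hold} shows that some backlog is necessary.
\end{remark}

\subsection{Stabilizing the Queues}
We call a policy \emph{non-holding} with range $[\mu_{\min},\mu_{\max}]\subseteq(0,1]$ if it acts as follows whenever a job is waiting and none is in service. It samples with a probability in this range, which may depend on the past, and it assigns some job if the sample is free. The adaptive randomized and max-age policies of \cite{source} are non-holding. Let $\rho(\mu)=\sum_ip_i(1/q_i+w_\mu)$.

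\begin{theorem}\label{th:stab}
A stable policy exists if and only if
\begin{align}\label{eq:region}
\rho(1)=\sum_ip_i\Big(\frac1{q_i}+\frac sq\Big)<1,
\end{align}
that is, $\bar w>s/q$. A non-holding policy is unstable if $\rho(\mu_{\max})\ge1$. It is stable if $\rho(\mu_{\min})<1$, and then
\begin{align}\label{eq:Qbar}
\bar Q:=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E[Q(t)]\le\frac{c}{1-\rho(\mu_{\min})},
\end{align}
where $c$ depends only on $q,q',s,\mu_{\min}$ and a lower bound on the $q_i$.
\end{theorem}

For a constant sampling probability $\mu$, the condition $\rho(\mu)<1$ is therefore necessary and sufficient, whichever users are scheduled.

\begin{remark}
As printed, the sufficient conditions in \cite[Propositions~1 and~2]{source} need a restriction on $s$. They are met by $N=1$, $q=q'=0.5$, $s=0.9$, $q_1=\mu=1$ and $p_1=0.4$, although $\rho(1)=1.12$. The reason is that a sample taken just after a completion is free with probability $1-s$, which can be smaller than the lower bound $q$ used there.
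\end{remark}

\begin{corollary}\label{cor:hold}
If $p_i=\lambda/N$ for all $i$, every policy satisfies $\Delta\ge(N-\bar Q)/\lambda$. Suppose also that the quantities in Theorem~\ref{th:asym} are fixed, together with a $\mu_{\min}$ such that $w_{\mu_{\min}}<\bar w$. Then every non-holding policy with range $[\mu_{\min},1]$ has cost at least $(2-O(1/N))J^*$, and every policy with cost $J^*+o(N)$ has $\bar Q\ge N/2-o(N)$.
\end{corollary}

\section{Numerical Results}
We evaluate our formulas, without simulation, on two examples from \cite{source}. Both have $N=4$, $L=5$ and $q'=q$. The first has $q=0.35$, $s=0.3$, service rates $[0.55\;0.73\;0.84\;0.91]$ and arrival rates $[0.09\;0.09\;0.12\;0.14]$. It was reported to be unstable under the policies tested there. Here $\rho(1)\approx0.961$, so it can be stabilized. The threshold for a constant sampling probability is $\mu\approx0.957$.

The second has $q=s=0.5$, service rates $[0.4\;0.6\;0.8\;0.94]$ and arrival rates $[0.04\;0.05\;0.06\;0.06]$. It was reported to be stable, although the sufficient conditions fail. Here $\rho(1)\approx0.532$, and the threshold is $\mu\approx0.473$. We have $\bar w\approx3.228$ and $\kappa\equiv2$. Mixing the periodic rules $(2,1)$ and $(3,1)$ in Theorem~\ref{th:two} gives $12.39\le J^*\le J_{\rm p}\le14.89$. If each user is split into $25$ users with equal arrival rates, the same mixture gives $247.39\le J^*\le J_{\rm p}\le250.14$.

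\appendices

\section{Proof of Lemma~\ref{lem:notion}}
The total queue grows by at most $N$ per slot. Hence, $Q(T)>2\delta NT$ forces $Q(t)>\delta NT$ during the last $\delta T$ slots. Stability therefore gives $\Prob(Q(T)>2\delta NT)\to0$ for every $\delta>0$. As $Q(T)\le NT$, the first claim follows. The second claim follows from the ergodic theorem for positive recurrent chains.

For the converse, call a process tight if it satisfies the condition of Definition~\ref{def:stable}. If $v_i(t)>x$, all jobs of user $i$ that arrived in the last $x$ slots are still present. By the law of large numbers for the arrivals, tightness of $Q$ implies tightness of $v_i$. The time since the machine state was last known is at most $v_1(t)$. This covers all unbounded coordinates of the state in \cite{source}.

For a paced policy, the phases matter only through the slots and the order of the tokens. As the $r_i$ are rational, there are finitely many such patterns, all periodic. Add to the state the pattern, the time modulo its period, and the record of events since the token of the last completed job (since time $0$ if there is none). Describe each access rule by the conditional probabilities of its actions given $G$ and its own past. The enlarged state is then a countable Markov chain. All jobs that arrived after the release of the last completed job are still present, so the length of the record is tight as well.

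In both cases, finite sets of states carry time-average probability arbitrarily close to one. This remains true when the chain starts from any reachable state. A transient or null recurrent state has time-average probability zero. Thus, from every reachable state, the chain almost surely hits a positive recurrent state. This also excludes reachable null recurrent states. \qed

\section{Proof of Theorem~\ref{th:back}}\label{app:back}
Let $h_f,h_b$ be the means of $W$ when the machine starts free or busy, and let $g_f,g_b$ be the corresponding means of $W(W+1)/2$. Conditioning on the first slot gives
\begin{align*}
h_b&=h_f+1/q,& h_f&=(1-\mu)(1+h_f+q'/q),\\
g_b&=g_f+h_b/q,& g_f&=h_f+(1-\mu)(g_f+q'h_b/q).
\end{align*}
Solving these equations and averaging with weights $1-s$ and $s$ gives \eqref{eq:wmu}. By Wald's identity, $\E[K]=\mu(w_\mu+1)$.

Given the service order, the times between completions are independent. One that ends with a job of user $j$ has mean $m_j$ and variance $V_j$. In both orders, user $j$ has frequency $\pi_j$. The strong law and bounded convergence give the throughputs and the sampling cost.

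In both orders, the gaps $X$ between successive completions of user $i$ are identically distributed. They and the initial gap have finite fourth moments. The ages in a gap sum to $X(X+1)/2$. The number of gaps that meet $[1,T]$ is at most $T$, and it differs from $\lambda_iT$ by $o(T)$ in $L^1$. By the Cauchy--Schwarz inequality, replacing this number by $\lfloor\lambda_iT\rfloor$ changes the expected total age by $o(T)$. Hence, $\Delta_i=\lambda_i\E[X(X+1)]/2$.

Let $M_j$ count the jobs of user $j\ne i$ in a gap. In both orders, $\E[M_j]=x_j:=\pi_j/\pi_i$. Therefore, $\E[X]=1/\lambda_i$ and
\begin{align}
\operatorname{Var}(X)=\sum_jx_jV_j+\operatorname{Var}\Big(\sum_{j\ne i}m_jM_j\Big).
\end{align}
With random phases, the $M_j$ are independent and take the values $\lfloor x_j\rfloor$ and $\lceil x_j\rceil$. Their variances are $\omega(x_j)$, which proves \eqref{eq:back}. With independent draws, the $M_j$ are negative multinomial, and $\operatorname{Cov}(M_j,M_l)=x_j\mathbf 1\{j=l\}+x_jx_l$. The last variance is then $\sum_{j\ne i}x_jm_j^2+(1/\lambda_i-m_i)^2$. Since $\omega(x)\le x$, the comparison follows. \qed

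\section{Proof of Lemma~\ref{lem:kappa}}
Both $s_{d_0}$ and $f_d$ are bounded away from zero. Hence, the points \eqref{eq:points} have bounded $k$, and only finitely many of them have $w$ below any given bound. The greedy point is the only one with $w=s/q$.

Start at the greedy point. If some point to the right is lower, move to the farthest point of most negative slope. It exists because the slopes tend to zero as $w\to\infty$. Repeat this step, and continue horizontally if no lower point remains. The resulting polygonal line is convex, non-increasing and on or below all points. Its vertices are among the points, so it is the graph of $\kappa$. Mixing adjacent vertices, or using the last vertex, proves (a).

If $\theta>0$, then $k$ strictly decreases in $d$, so the construction never stops. If $\theta=0$, then $k$ does not depend on $d$, so the horizontal ray contains points with arbitrarily large $w$. This proves (c).

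For (b), let $k+\eta w=\Phi$, with $\eta\ge0$, be the line through a piece of $\kappa$. It suffices to show that $\E[K+\eta W]\ge\Phi$ for every access rule. Condition on $G$ and on the randomization. Stopping at the first free sample can only reduce $K+\eta W$. The rule is then a sequence of waits $d_0,d_1,d_2,\ldots$. Put $P_l=\prod_{1\le j<l}(1-f_{d_j})$, so that $\sum_{l\ge1}P_lf_{d_l}=1$. Then
\begin{align}
\E[K+\eta W]=1+\eta d_0+s_{d_0}\sum_{l\ge1}P_l(1+\eta d_l)
\ge\inf_{d\ge1}\Big(1+\eta d_0+s_{d_0}\frac{1+\eta d}{f_d}\Big).
\end{align}
The expression in parentheses is $k+\eta w$ for the periodic rule $(d_0,d)$, so it is at least $\Phi$. \qed

\section{Lower Bounds in Theorems~\ref{th:two}--\ref{th:sharp}}\label{app:lower}
Fix a stable policy with finite cost $J$, and a horizon $T$. In this appendix, asymptotic notation refers to $T\to\infty$ with the system and the policy fixed. After slot $T$, replace the policy by the greedy rule with an unlimited supply of jobs of user $1$.

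Let $t_1<t_2<\cdots$ be the completion slots, and set $t_n=0$ for $n\le0$. Write $t_n-t_{n-1}=W_n+G_n$, where $G_n$ is the service time, and let $K_n$ count the samples of the $n$th access. Samples taken during a service reveal nothing, and we may assume there are none. Let $\mathcal F_n$ be the history through slot $t_n$, and let $n_T=\min\{n:t_n\ge T\}$. Note that $\{n\le n_T\}\in\mathcal F_{n-1}$.

By Lemma~\ref{lem:notion}, user $i$ has $p_iT+o(T)$ expected completions by time $T$. Each of its service slots ends in a completion with probability $q_i$. Hence, the expected number of non-service slots is $\lambda\bar wT+o(T)$. The part of an access that falls after $T$ has bounded moments, so
\begin{align}\label{eq:flow}
\E[n_T]=\lambda T+o(T),\qquad
\E\sum_{n\le n_T}W_n=\lambda\bar wT+o(T),\qquad
\E\sum_{n\le n_T}K_n=\sum_{t\le T}\E[\mu(t)]+O(1).
\end{align}

\subsection{The Bound $J_0$ and Theorem~\ref{th:sharp}(a)}
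Given $\mathcal F_{n-1}$, the $n$th access is an access rule, since the arrivals act as independent randomization. Let $u_n=\E[W_n\mid\mathcal F_{n-1}]-\bar w$. Let $-\eta$ be the average of the two one-sided slopes of $\kappa$ at $\bar w$, and let $c_0\ge0$ be half their difference. By Lemma~\ref{lem:kappa}(b) and convexity,
\[
\E[K_n\mid\mathcal F_{n-1}]\ge\kappa(\bar w)-\eta u_n+c_0|u_n|.
\]
By \eqref{eq:flow}, $\E\sum_{n\le n_T}u_n=o(T)$. Therefore,
\begin{align}\label{eq:samp}
\sum_{t\le T}\E[\mu(t)]\ge\lambda\kappa(\bar w)T+c_0\,\E\sum_{n\le n_T}|u_n|-o(T).
\end{align}

The completions of user $i$ split the slots $1,\ldots,T$ into $M$ \emph{pieces}, whose lengths $X$ sum to $T$. For every real $a$,
\begin{align}\label{eq:id}
\sum_{t\le T}v_i(t)=\frac T2+\frac12\sum X^2
=\Big(\frac12+a\Big)T-\frac{a^2}2M+\frac12\sum(X-a)^2 .
\end{align}
Take $a=1/p_i$ and use $\E[M]=p_iT+o(T)$. This gives $\Delta_i\ge\frac12+\frac1{2p_i}$. Together with \eqref{eq:samp}, we obtain $J\ge J_0$.

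To bound the last sum in \eqref{eq:id}, fix an integer $b$. A job of user $i$ that starts by slot $T-b$ and has service time $G\le b$ ends a piece. The value $X-G$ for this piece is known when the job starts. Hence, each job that starts by slot $T-b$ contributes at least $\min_x\E[(G-x)^2\mathbf 1\{G\le b\}]$ in conditional expectation. There are $p_iT+o(T)$ such jobs in expectation. As $b\to\infty$, the minimum tends to $(1-q_i)/q_i^2$. This proves Theorem~\ref{th:sharp}(a).

\subsection{The Bound $\frac12+\Psi^*$}
For $1\le n<n_T$, form a block from the $n$th service and the access that follows it. Let $W'_{n+1}$ be the part of $W_{n+1}$ within the horizon. The blocks are disjoint. For each of the $N-1$ users that do not own job $n$, the block lies inside one piece. For the owner, each of its two parts does. By \eqref{eq:id} and the superadditivity of the square,
\begin{align}\label{eq:blocks}
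\frac1N\sum_i\sum_{t\le T}v_i(t)\ge\frac T2+\frac12\sum_{1\le n<n_T}\Big[G_n^2+(W'_{n+1})^2+2\Big(1-\frac1N\Big)G_nW'_{n+1}\Big].
\end{align}
Only the last access can be truncated, and its overshoot has a bounded second moment. As the cost is finite, the last block has $\E[G^2+(W')^2]=O(T)$. By the Cauchy--Schwarz inequality, replacing $W'$ by $W$ changes the expectation in \eqref{eq:blocks} by $O(\sqrt T)$. Similarly, \eqref{eq:id} gives $\E[W_1]=O(\sqrt T)$.

Let $\nu_T(g)=(\lambda T)^{-1}\E\,\#\{1\le n<n_T:G_n=g\}$. In expectation, at most $p_iT$ jobs of user $i$ start by time $T$, and each service time is independent of the decision to start it. Thus, $\nu_T(g)\le\nu(g)$. Also, $\sum_g\nu_T(g)\to1$. By dominated convergence,
\begin{align}\label{eq:deficit}
\sum_g(\nu(g)-\nu_T(g))(1+g^2)\to0 .
\end{align}

Define an access rule $A_T$ as follows. Given $G=g$, use the greedy rule with probability $1-\nu_T(g)/\nu(g)$. Otherwise, draw an index $n\ge1$ and a history through $t_n$ in the event $\{n<n_T,\ G_n=g\}$, in proportion to their probability. Then imitate the next access of the modified policy from that history, with simulated arrivals. This rule becomes greedy after at most $T$ slots, so all its moments are finite.

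By \eqref{eq:flow}, \eqref{eq:blocks} and \eqref{eq:deficit}, $w(A_T)\to\bar w$ and $\limsup_T\Psi(A_T)\le J-\frac12$. We can make the mean exactly $\bar w$ by mixing $A_T$, with vanishing probability, with the greedy rule or with a fixed periodic rule of mean above $\bar w$. Hence, $\Psi^*\le J-\frac12$.

\subsection{Proof of Theorem~\ref{th:sharp}(b)}
Here $c_0>0$ and $1/\lambda=\bar w+1/q_1$. Put $e=J-J_0$ and $R_n=t_n-t_{n-N}-N/\lambda$. Credit the completions cyclically to $N$ fictitious users. At every time these users hold the $N$ most recent completions, so their total age is at most the true total age. Apply \eqref{eq:id} to each of them with $a=N/\lambda$. Together with \eqref{eq:samp}, this gives
\begin{align}\label{eq:excess}
\E\sum_{1\le n<n_T}R_n^2\le2NeT+o(T),\qquad
\E\sum_{n\le n_T}|u_n|\le\frac{eT}{Lc_0}+o(T).
\end{align}

Let $m=\lceil N^{2/3}\rceil$. Since $m\le N$, there is an $\mathcal F_n$-measurable $b_n$ such that
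\begin{align}
R_{n+m}-\sum_{l=n+1}^{n+m}u_l=b_n+\sum_{l=n+1}^{n+m}\Big[(W_l-\bar w-u_l)+\Big(G_l-\frac1{q_1}\Big)\Big].
\end{align}
Given $\mathcal F_n$, the right side is the final value of a martingale that starts at $b_n$ and has $2m$ further differences. We use Burkholder's inequality \cite[Theorem~3.1]{burkholder}: a finite martingale with differences $\xi_l$ and final value $f$ satisfies $x\,\Prob(\sum_l\xi_l^2>x^2)\le3\E|f|$ for all $x>0$.

The $G_l$ are i.i.d.\ and non-constant. By the Paley--Zygmund inequality, $\sum_l(G_l-1/q_1)^2$ exceeds half its mean with a probability bounded below uniformly in $m$. Hence, for some $c_1>0$ depending only on $q_1$,
\begin{align}
c_1\sqrt m\le\E\Big[|R_{n+m}|+\sum_{l=n+1}^{n+m}|u_l|\ \Big|\ \mathcal F_n\Big].
\end{align}

Sum this over $0\le n<n_T$. Each $u_l$ appears at most $m$ times. The terms not covered by \eqref{eq:excess} contribute $o(T)$. Indeed, $u_l=s/q-\bar w$ for $l>n_T$, and $\E[t_{n_T+m}-T]=O(1)$. Moreover, $T-t_{n_T-N}$ is the length of a fictitious piece, so its mean is $O(\sqrt T)$. Apply the Cauchy--Schwarz inequality to the remaining $R$ terms, divide by $T$ and let $T\to\infty$. We obtain
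\begin{align}
c_1\lambda\sqrt m\le\sqrt{2\lambda Ne}+\frac{me}{Lc_0}.
\end{align}
Thus, $e$ is at least a constant multiple of $\min\{m/N,m^{-1/2}\}$, which is of order $N^{-1/3}$. \qed

\section{Upper Bounds in Theorems~\ref{th:two} and~\ref{th:asym}}
Consider a paced policy. Attach the following \emph{marks} to every token, void or not:
\begin{itemize}
\item a service time $G$ of its user;
\item the outcomes $(W^\pm,K^\pm)$ of the rules $A^\pm$ after that service, taken equal if $A^+=A^-$;
\item an independent geometric variable $\Gamma$ with parameter $q$, used as the remaining busy time if the job is restarted and finds the machine busy.
\end{itemize}
The marks of different tokens are independent, and they are independent of the phases and the arrivals. The phases and the arrivals alone determine which tokens are void. Put $Y^\pm=G+W^\pm$, and let $\E_j$ refer to the marks of user $j$.

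Number the tokens in time order. Token $n$ has time $\tau_n$, and its job has start slot $\sigma_n$ and lag $Z_n=\sigma_n-\tau_n$. We set $Z_n=B$ for a void token. A restarted job has $Z_n\le1+\Gamma_n$. Any other job starts exactly $Y^-$ or $Y^+$ slots after its predecessor, where the marks are those of the predecessor. We write $\Eb_i$ for the upper limit of the average expectation over the first $l$ tokens of user $i$, as $l\to\infty$.

The number of unreleased jobs of user $j$ is at most the maximum over $m\ge0$ of its arrivals in the last $m$ slots minus $(r_jm-2)$. As $r_j>p_j$, Hoeffding's inequality shows that this number has a bounded mean. Consequently, the void tokens of user $j$ have rate $r_j-p_j\le\epsilon p_j$.

\subsection{The Lags}
\begin{lemma}\label{lem:lag}
Let $0<\delta\le1$, $w(A^-)\le\bar w-\delta$ and $\epsilon\le\lambda\delta/2$. Let $\hat W\ge0$ be a further mark with $0\le W^+-\hat W\le1/\delta$. Suppose that the sixth moments of $G,W^-,\hat W,\Gamma$ are at most $C$ for every user. There is a constant $c$, depending only on $C$ and on a positive lower bound for $\lambda$, such that:
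\begin{enumerate}
\item[(a)] Every token of every user satisfies $\E[(Z-B)_+^2]\le c/\delta^2$.
\item[(b)] If also $\E_j[\hat W]\ge\bar w+\delta$ for all $j$, then $\limsup_{\epsilon\to0}\Eb_i[(B-Z)_+^2]\le c/\delta^2$ for all $i$ and $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a token of user $i$ and condition on $U_i$, so that its time $\tau$ is fixed. Let $n$ be its number. Extend all token sequences to negative times, with fresh marks. For a non-negative mark $y$ with bounded sixth moments, let $\Sigma_y(m)$ be the sum of $y$ over the tokens in $[\tau-m,\tau)$. Put $\rho_y=\sum_jr_j\E_j[y]$ and $\zeta=\lambda\delta/8$. We first show that
\begin{align}\label{eq:D}
D_y:=\sup_{m=0,1,\ldots}\big(|\Sigma_y(m)-\rho_ym|-\zeta m\big)
\quad\text{satisfies}\quad \E[D_y^2]\le c/\zeta^2 .
\end{align}

Consider an interval of integer length $\ell\ge1$. Let $\xi_j$ be the sum of $y$ over the tokens of user $j$ in it, minus $r_j\ell\,\E_j[y]$. For $j\ne i$, the number of these tokens is $\lfloor r_j\ell\rfloor$ or $\lceil r_j\ell\rceil$, with mean $r_j\ell$. These $\xi_j$ are therefore independent and centered. Rosenthal's inequality \cite{rosenthal} states that independent centered variables satisfy $\E(\sum\xi)^6\le c\,(\sum\E\xi^6+(\sum\E\xi^2)^3)$. We have
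\[
\E[\xi_j^2]\le c\,r_j\ell,\qquad \E[\xi_j^6]\le c\,(r_j\ell+(r_j\ell)^3),\qquad j\ne i.
\]
For $r_j\ell\le1$, these bounds hold because there is one token with probability $r_j\ell$ and none otherwise. For $r_j\ell>1$, they follow by conditioning on the number of tokens and applying Rosenthal's inequality. Likewise, $\E[\xi_i^6]\le c\ell^3$. As $\sum_jr_j\le2$, one more application gives $\E(\sum_j\xi_j)^6\le c\ell^3$.

We now use standard dyadic chaining. For $M=2^b$, each initial segment of $\{1,\ldots,M\}$ is a union of dyadic blocks, at most one of each length. Hence,
\[
\Big\|\max_{m\le M}|\Sigma_y(m)-\rho_ym|\Big\|_6\le c\sum_{h=0}^b2^{(b-h)/6}\,2^{h/2}\le c\sqrt M .
\]
Let $M_0$ be the smallest power of two that is at least $\zeta^{-2}$. The range $m\le M_0$ contributes at most $cM_0$ to $\E[D_y^2]$. Since $(x-z)_+^2\le x^6/z^4$ for $x,z>0$, the range $M<m\le2M$ contributes at most $cM^3/(\zeta M)^4$. Summing over $M=M_0,2M_0,\ldots$ proves \eqref{eq:D}.

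For (a), void tokens and restarted jobs are immediate. Otherwise, let $n_0<n$ be the last job that was restarted or had lag at most $B$. It exists because the first job is restarted. There is no idle period between jobs $n_0$ and $n$, and all jobs strictly between them are followed by $A^-$. With $m=\lceil\tau-\tau_{n_0}\rceil$ and $y=\Gamma+\hat W$, this gives
\[
Z_n-B\le2+1/\delta+y_{n_0}+\Sigma_{Y^-}(m)-m .
\]
We have $y_{n_0}\le\Sigma_y(m)-\Sigma_y(m-1)\le\rho_y+2D_y+2\zeta m$. Also, $\rho_{Y^-}\le(1+\epsilon)(1-\lambda\delta)\le1-4\zeta$. Therefore, $Z_n-B\le2+1/\delta+\rho_y+2D_y+D_{Y^-}$, and (a) follows from \eqref{eq:D}.

For (b), let $\hat Y=G+\hat W\le Y^+$, so that $\rho_{\hat Y}\ge1+8\zeta$. Let $M=\lceil B/\zeta\rceil$. Suppose that $\tau>M$ and that no token in $[\tau-M,\tau]$ is void. If some token in $[\tau-M,\tau)$ has lag above $B$, let $n_0$ be the last one, and let $m=\lceil\tau-\tau_{n_0}\rceil-1$. All jobs strictly between $n_0$ and $n$ are followed by $A^+$, so
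\[
B-Z_n\le m+1-\Sigma_{\hat Y}(m)\le1+D_{\hat Y}.
\]
If there is no such token, then $\sigma_n\ge\tau-M+\Sigma_{\hat Y}(M)$. In this case, $B-Z_n\le B-7\zeta M+D_{\hat Y}\le D_{\hat Y}$.

Each void token lies in the windows of at most $r_iM+1$ tokens of user $i$. The expected fraction of tokens that we excluded thus tends to zero with $\epsilon$. Each of them contributes at most $B^2$, which proves (b).
\end{proof}

A released job stays in the system for at most $Z+G$ slots. By Lemma~\ref{lem:lag}(a), with $\hat W=W^+$, and the bound on the unreleased jobs, every paced policy with small enough $\epsilon$ has $\bar Q<\infty$. In particular, it is stable.

\subsection{The Age and the Sampling Cost}
In the rest of this appendix, constants in $O(\cdot)$ may depend on the system and on moment bounds for the marks, but not on $\epsilon$ or $B$. For a token of user $i$, let $X$ be the time from the completion of its job to the completion of the job of the next token of user $i$. Set $X=1/r_i$ if either token is void. We claim that
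\begin{align}\label{eq:age}
\E[X^4]=O(1),\qquad
\Delta_i\le\frac12+\frac1{2p_i}+\frac{r_i}2\,\Eb_i\big[(X-1/r_i)^2\big]+O(\epsilon).
\end{align}

Consecutive jobs $n<n'$ satisfy $\sigma_{n'}-\sigma_n\le\tau_{n'}-\tau_n+Y_n^++Y_n^-+1+\Gamma_{n'}$. Consider two consecutive jobs of user $i$ whose tokens are $\ell$ periods apart. There are $O(\ell)$ tokens between them. Given the arrivals and the phases, the gap between their completions therefore has fourth moment $O(\ell^4)$. This proves the first claim.

Now apply \eqref{eq:id} with $a=1/r_i$, and note that $a-a^2p_i/2\le1/(2p_i)$. The first piece has a bounded second moment. The last piece contributes at most $a^2$ more to $\sum(X-a)^2$ than the full gap containing it. A gap with $\ell\ge2$ corresponds to a run of void tokens of user $i$. Such runs begin at rate $O(\epsilon)$. Each ends at the first token after the next arrival of user $i$, so its length has a geometric conditional tail, uniformly in $\epsilon$. These gaps contribute $O(\epsilon)$ per slot. The gaps with $\ell=1$ give the remaining term in \eqref{eq:age}.

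For the sampling cost, suppose that $A^+=A^-$ or that neither rule depends on $G$. Write $w^\pm=w(A^\pm)$ and $k^\pm=k(A^\pm)$. Let $\alpha_T^\pm\lambda T$ be the expected number of jobs started by time $T$ that are followed by $A^\pm$. Let $\beta_T\lambda T$ be the expected number of idle periods begun by time $T$, and let $\iota_T\lambda T$ be the expected number of idle slots up to $T$.

By stability, $\alpha_T^-+\alpha_T^+\to1$, and there are $\lambda\bar wT+o(T)$ non-service slots in expectation. Whether a job starts by time $T$, and which rule follows it, are independent of its marks $G,W^\pm,K^\pm$. The access time falling after $T$ is bounded by the largest of $O(T)$ marks, whose mean is $O(\sqrt T)$. Therefore,
\begin{align}
\alpha_T^-w^-+\alpha_T^+w^++\iota_T&=\bar w+o(1),\label{eq:time}\\
\frac1{\lambda T}\sum_{t\le T}\E[\mu(t)]&\le\alpha_T^-k^-+\alpha_T^+k^++(1+1/q)\beta_T+o(1).\label{eq:count}
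\end{align}
An idle period has at least one slot. At the latest, it ends after an arrival of user $1$, the next token of user $1$ and the next free slot. Hence,
\begin{align}\label{eq:idle}
\beta_T\le\iota_T\le(2/p_1+2+1/q)\,\beta_T .
\end{align}

\subsection{Completing the Proof of Theorem~\ref{th:two}}
Fix a rule $A$ with $w(A)=\bar w$. For small $\delta>0$, mix it with the greedy rule to obtain a rule $A_\delta$ of mean $\bar w-\delta$. The moments of $A_\delta$ are bounded uniformly in $\delta$, and they converge to those of $A$ as $\delta\to0$. Take $A^-=A^+=A_\delta$, $B=0$ and $\epsilon=\lambda\delta/2$. By \eqref{eq:time} and \eqref{eq:idle}, $\limsup_T\beta_T\le\delta$. By \eqref{eq:count}, $S\le L\lambda k(A)+O(\delta)$.

For a token of user $i$, let $\tilde X$ be the sum of its mark $W$, the mark $G$ of the next token of user $i$, and the marks $Y$ of all tokens strictly between the two. Then $X=\tilde X$, unless one of these tokens is void or an idle period intervenes. This happens for an expected fraction $O(\delta)$ of the tokens. Both variables have bounded fourth moments, so the Cauchy--Schwarz inequality gives
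\[
\Eb_i[(X-1/r_i)^2]\le\E[(\tilde X-1/r_i)^2]+O(\sqrt\delta).
\]
The numbers of intervening tokens of the users $j\ne i$ are independent, with means $r_j/r_i$ and variances $\omega(r_j/r_i)\le r_j/r_i$. Thus, $r_i\E[\tilde X]=\sum_jr_j\E_j[Y]\to1$ as $\delta\to0$, and
\[
r_i\operatorname{Var}(\tilde X)\le r_i\E_i[G^2+W^2]+\sum_{j\ne i}r_j\E_j[(G+W)^2].
\]
The average of the right side over $i$ converges to $\lambda\E[G^2+W^2+2(1-\frac1N)GW]$, evaluated under $A$. By \eqref{eq:age}, $J_{\rm p}\le\frac12+H+\Psi(A)$. Taking the infimum over $A$ gives the upper bound. The lower bounds of Appendix~\ref{app:lower} give $\frac12+H\le J^*$ and $\Psi^*\le J^*-\frac12$, and hence $J_{\rm p}\le2J^*-\frac12$. \qed

\subsection{Completing the Proof of Theorem~\ref{th:asym}}
Here $c$ denotes constants that depend only on the quantities fixed in the theorem. Note that $(\bar w+1/q_{\min})^{-1}\le\lambda\le1$. Below, we choose rules that do not depend on $G$ and that satisfy both parts of Lemma~\ref{lem:lag} with $C\le c$.

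For such rules, consider two consecutive tokens of user $i$, both non-void, and mark the second with primes. Then $X-1/r_i=(Z'-B+G')-(Z-B+G)$. By Lemma~\ref{lem:lag}, \eqref{eq:age} and $\sum_ir_i\le2$, for every $B$,
\begin{align}\label{eq:final}
\limsup_{\epsilon\to0}\Delta\le\frac12+H+\frac c{N\delta^2}.
\end{align}
A restarted job has $1+\Gamma>B/2$ or $B-Z\ge B/2$. By Lemma~\ref{lem:lag}(b) and Markov's inequality,
\[
\limsup_{\epsilon\to0}\limsup_{T\to\infty}\beta_T\le\Prob(1+\Gamma>B/2)+\frac{c}{\delta^2B^2}.
\]
By this bound and \eqref{eq:idle}, we can make the upper limits of $\beta_T$ and $\iota_T$ smaller than $1/N$, by taking $B$ large and then $\epsilon$ small.

Suppose first that $\bar w$ is bracketed. Let $A^\pm$ be the two bracketing rules, $\hat W=W^+$ and $\delta=\min\{1,\bar w-w^-,w^+-\bar w\}$. If $-\eta$ is the slope of their linear piece, then $k^\pm=\kappa(\bar w)-\eta(w^\pm-\bar w)$. By \eqref{eq:time}, $\alpha_T^-k^-+\alpha_T^+k^+=\kappa(\bar w)+\eta\iota_T+o(1)$. As $\delta$ does not depend on $N$, \eqref{eq:count} and \eqref{eq:final} give $J_{\rm p}\le J_0+c/N$.

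For general $\bar w$, let $\delta=\min\{1,\bar w-s/q\}N^{-1/3}$. By Lemma~\ref{lem:kappa}(a), we can choose $A^-$ with $w^-\le\bar w-\delta$ and $k^-=\kappa(\bar w-\delta)\le\kappa(\bar w)+c\delta$. It mixes rules from a fixed finite set, so its moments are bounded uniformly in $N$.

Let $A^+$ be the periodic rule $(d_0,1)$ with $d_0=\lceil\bar w+1/\delta\rceil$, and let $\hat W=W^+-d_0+\bar w+1$. Then $0\le W^+-\hat W\le1/\delta$ and $\hat W\ge\bar w+1$. The moments of $\hat W$ are bounded uniformly in $N$, so Lemma~\ref{lem:lag} applies. Since $w^+\ge1/\delta$, \eqref{eq:time} gives $\alpha_T^+\le\bar w\delta+o(1)$. Also, $k^+\le1+1/q$. By \eqref{eq:count} and \eqref{eq:final},
\[
J_{\rm p}\le J_0+c\delta+\frac c{N\delta^2}\le J_0+cN^{-1/3}.
\]
The bound $J^*\ge J_0$ was proved in Appendix~\ref{app:lower}. \qed

\section{Proofs of Theorem~\ref{th:stab} and Corollary~\ref{cor:hold}}
\begin{proof}[Proof of Theorem~\ref{th:stab}]
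Fix $\mu\in(0,1]$, and define
\[
F(t)=\sum_iQ_i(t)\Big(\frac1{q_i}+w_\mu\Big)+h(t).
\]
Here $h(t)=0$ if a service continues into slot $t$. Otherwise, $h(t)=h_\mu$ if the machine is free, and $h(t)=h_\mu+1/q$ if it is internally busy. After a completion, $h$ has mean $w_\mu$.

Condition on the past, including the true machine state. The arrivals add $\rho(\mu)$ to the drift of $F$. The rest of the drift is $q_i\cdot(-1/q_i)=-1$ during a service of user $i$, and $q\cdot(-1/q)=-1$ when the machine is internally busy. If the machine is free and a job is assigned with probability $\mu'$, it is
\begin{align}\label{eq:drift}
-\mu'(h_\mu+1)+(1-\mu')\frac{q'}q=-1+\Big(1+\frac{q'}q\Big)\Big(1-\frac{\mu'}\mu\Big).
\end{align}

For a non-holding policy with $\rho(\mu_{\min})<1$, take $\mu=\mu_{\min}$. The drift is at most $\rho(\mu)-1$ when $Q(t)>0$, and $F(t)\le c$ when $Q(t)=0$. As $\lambda\le1$, the increments have conditional second moments at most $c$. Hence,
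\[
\E[F(t+1)^2-F(t)^2]\le-2(1-\rho(\mu))\E[F(t)]+c .
\]
Summing over $t$ and using $Q\le F$ proves \eqref{eq:Qbar}, and thus stability. The choice $\mu_{\min}=1$ shows that \eqref{eq:region} is sufficient.

For the converses, take $\mu=\mu_{\max}$ for a non-holding policy and $\mu=1$ for an arbitrary policy. Suppose that $\rho(\mu)\ge1$. By \eqref{eq:drift}, $F$ is a submartingale. Its increments are bounded, and the arrivals give them conditional variance at least $p_1(1-p_1)$. The function $g(x)=x+e^{-x}$ is non-decreasing on $[0,\infty)$, with $g''(x)=e^{-x}$. By Taylor's formula, there is $c'>0$ such that
\[
\E[g(F(t+1))-g(F(t))]\ge c'\,\E[e^{-F(t)}].
\]
If the policy were stable, Lemma~\ref{lem:notion} would give $\E[g(F(T))]=o(T)$. Then $\frac1T\sum_{t\le T}\E[e^{-F(t)}]\to0$, which contradicts Definition~\ref{def:stable}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hold}]
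Let $0\le x<t$. If $Q_i(t-x)=0$ and user $i$ has no arrival in the slots $t-x,\ldots,t-1$, then $v_i(t)>x$. Hence,
\[
\frac1N\sum_i\E[v_i(t)]\ge\sum_{x=0}^{t-1}\Big(1-\frac\lambda N\Big)^x\frac1N\sum_i\Prob(Q_i(t-x)=0).
\]
Since $\sum_i\Prob(Q_i(t)=0)\ge N-\E[Q(t)]$, averaging over $t$ and applying Fatou's lemma gives $\Delta\ge(N-\bar Q)/\lambda$.

By Theorem~\ref{th:asym}, $J^*=N/(2\lambda)+O(1)$. This proves the claim on policies with cost $J^*+o(N)$. For the non-holding policies in the statement, $1-\rho(\mu_{\min})=\lambda(\bar w-w_{\mu_{\min}})$ is bounded away from zero. By \eqref{eq:Qbar}, they have $\bar Q=O(1)$, so their cost is at least $N/\lambda-O(1)$.
\end{proof}

\end{document}
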